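# The Price of Linear Constraints in Pure Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding constraints to a bandit problem leaves fewer policies to compare, yet it can make a good policy harder to find. We determine how much harder, up to logarithmic factors, for the minimax sample complexity of finding an $\varepsilon$-good policy over $K$ Gaussian arms with confidence $1-\delta$. Let $L=\log(1/\delta)$. If only the recommendation must be feasible, $m$ additional linear constraints multiply the complexity by at most $\min\{m,1+\sqrt{K/L}\}$. If exploration must be feasible too, the factor is $\sqrt K+(K/L)^{5/8}$. Both factors are attained by polytopes, the second with a single added constraint. The main tool is a lower bound for adaptive learners on an arbitrary convex policy set, which controls the Euclidean norm of the vector of pull counts.

## 1 Introduction

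Carlsson, Basu, Johansson and Dubhashi (2024) introduced pure exploration with known linear constraints. The learner looks for the best distribution over arms in a polytope. The constraints bind either its final recommendation or every round of exploration. They characterized the sample complexity of each instance as $\delta\to0$, observed that constraints can make an instance easier or harder, and asked how constraints affect the number of samples needed.

For a fixed reward vector the effect is unbounded, because a constraint can create a near-tie. To separate the constraints from such coincidences, we ask for an $\varepsilon$-good policy and take the worst case over rewards. One might expect a smaller policy set to be always easier in this sense. It is not.

**Example 1 (Genre quotas).** A page has $d$ slots and shows one of $m$ genres. Each genre offers two candidate items per slot. Without quotas, the learner can estimate the value of each genre from a few slots and then optimize only the winner. This takes $\tilde O((m+d)/\varepsilon^2)$ samples. If no genre may be shown more than a fraction $1/m$ of the time, all genres must be optimized, which takes $\Omega(md/\varepsilon^2)$ samples.

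*By what factor can additional constraints increase the sample complexity, and how does this depend on when they are enforced?*

**Our Contributions.** Theorem 1 answers this question up to logarithms in both scenarios, for all $K$, $m$ and $\delta\le0.1$. For end-of-time constraints, a black-box reduction shows that $m$ constraints cost a factor $\tilde O(m)$. It returns an exactly feasible policy and has no dependence on condition numbers or Slater margins. For anytime constraints, one inequality can cost a factor $K^{5/8}$, and no collection of convex constraints, linear or not, costs more. This last statement needs a lower bound that holds for every policy set and is sensitive to how far the learner can concentrate its samples. Theorem 2 provides it.

### 1.1 Related work

**Constrained pure exploration.** Carlsson et al. (2024) extend Track-and-Stop (Garivier and Kaufmann, 2016) to known constraints. Das and Basu (2024) and the preprint *Safely Optimal* (arXiv:2612.41198) treat unknown constraints. These works give instance-wise bounds, whereas we compare the minimax complexities of nested policy sets.

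**Designs and adaptivity.** Katz-Samuels et al. (2020) bound sample complexity by a Gaussian width. Maiti, Xu and Jamieson (2026) show that such a width governs fixed designs in linear bandits. They also construct a union of balls on which adaptivity saves a polynomial factor, by first estimating the value of each ball. This is the closest earlier work. Example 1 adapts their construction to coordinate samples, and the square root in our end-of-time bound has the same origin. Their general adaptive lower bound is of two-point type, like Lemma 1(b) below. Their stronger adaptive bounds concern specific sets.

**Mediator feedback.** Exploring through a prescribed set of policies is studied by Poiani et al. (2023) and Eldowa et al. (2024). Our quantity $G$ is a relative of the $\chi^2$-capacity in the latter paper.

**Lagrangian reductions.** Agarwal et al. (2018) and Miryoosefi et al. (2019) reduce constrained to unconstrained learning. Their number of calls grows with $1/\varepsilon$, and their constraints hold approximately. We use the classical centre-of-gravity method, with a pilot estimate that removes the dependence on $\varepsilon$.

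## 2 Problem formulation

There are $K\ge3$ arms. Arm $a$ gives independent $N(\mu_a,1)$ rewards, and $\mu\in\mathbb R^K$ is unknown. The learner knows nonempty compact convex sets $\mathcal F\subseteq\Pi\subseteq\Delta_{K-1}$. In round $t$ it chooses $w_t\in\Pi$ and observes an arm drawn from $w_t$ together with its reward. It stops at an almost surely finite time $\tau$ and recommends $\hat\pi\in\mathcal F$.

- **Scenario 1: End-of-time constraints.** $\Pi=\Delta_{K-1}$.
- **Scenario 2: Anytime constraints.** $\Pi=\mathcal F$.

A policy is *$\varepsilon$-good* if its value is at least $\max_{\pi\in\mathcal F}\mu^\top\pi-\varepsilon$. A learner is *$(\varepsilon,\delta)$-PAC* if, for every $\mu$, its recommendation is $\varepsilon$-good with probability at least $1-\delta$. We study the leading coefficient of the minimax sample complexity,
$$\mathcal N_\Pi(\mathcal F,\delta)=\limsup_{\varepsilon\to0}\ \varepsilon^2\inf_{(\varepsilon,\delta)\text{-PAC}}\ \sup_\mu\mathbb E_\mu[\tau].$$
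We write $\mathcal N^{\rm end}$ and $\mathcal N^{\rm any}$ in the two scenarios and usually omit $\delta$. The *price of $m$ constraints* is
$$P^{\rm end}(K,m,\delta)=\sup\frac{\mathcal N^{\rm end}(\mathcal F')}{\mathcal N^{\rm end}(\mathcal F)}.$$
The supremum is over all $\mathcal F$ with at least two points and all nonempty $\mathcal F'=\{\pi\in\mathcal F:B\pi\le b\}$ with $B\in\mathbb R^{m\times K}$. The price $P^{\rm any}$ is defined in the same way.

**Notations.** Throughout, $\delta\le0.1$ and $L=\log(1/\delta)$. The symbol $\lesssim$ hides absolute constants, and $g$ is a standard Gaussian vector. The number of pulls of arm $a$ is $N_a$. Arms that no member of $\Pi$ uses are discarded, and a *design* is a $w\in\Pi$ that is positive on the remaining arms. Put
$$\ell(\mathcal F,w)=\mathbb E\max_{\pi\in\mathcal F}\sum_a\frac{\pi_ag_a}{\sqrt{w_a}},\qquad D(\mathcal F,w)=\max_{\pi,\pi'\in\mathcal F}\sum_a\frac{(\pi_a-\pi'_a)^2}{w_a},$$
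and let $G_\Pi(\mathcal F)$ be the infimum of $D(\mathcal F,w)$ over designs.

**Theorem 1 (Price of constraints).** *For all $K\ge3$, $m\ge1$ and $\delta\le0.1$,*
$$\frac1{\log^3K}\lesssim\frac{P^{\rm end}(K,m,\delta)}{\min\{m,\,1+\sqrt{K/L}\}}\lesssim\log^7K,$$
$$\frac1{\log^6K}\lesssim\frac{P^{\rm any}(K,m,\delta)}{\sqrt K+(K/L)^{5/8}}\lesssim\log^7K.$$

The upper bounds follow from Theorems 3 and 4, and the lower bounds from Propositions 1–3.

## 3 Lower bound

To bound the price we must show that, if a subset of $\mathcal F$ is hard, then $\mathcal F$ is hard for every adaptive learner. We start with standard facts.

**Lemma 1.** *Let $w$ be a design.*

*(a) Play $w$ for $C(\ell(\mathcal F,w)^2+D(\mathcal F,w)L)/\varepsilon^2+n_0(w,\delta)$ rounds or more, where $C$ is an absolute constant. With probability $1-\delta$, the empirical means satisfy $|(\hat\mu-\mu)^\top(\pi-\pi')|\le\varepsilon$ for all $\pi,\pi'\in\mathcal F$. Consequently*
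$$\mathcal N_\Pi(\mathcal F)\lesssim\ell(\mathcal F,w)^2+G_\Pi(\mathcal F)L.$$
*Moreover $\ell^2\le KD$, and $\ell^2\lesssim D\log V$ if $\mathcal F$ has $V$ vertices.*

*(b) $\mathcal N_\Pi(\mathcal F)\gtrsim G_\Pi(\mathcal F)L$.*

*(c) $\mathcal N_\Pi(\mathcal F,\delta^r)\lesssim r\,\mathcal N_\Pi(\mathcal F,\delta)$ for every integer $r\ge1$.*

Parts (a) and (b) can differ by a factor of order $K$, so we need a finer quantity.

**Definition 1.** A vector $c\in\mathbb R^K$ is a *profile* of $\mathcal F$ if $c_a=\mathbb E[g_a\pi_a(g)]$ for all $a$, for some measurable map $\pi:\mathbb R^K\to\mathcal F$.

A profile of a subset of $\mathcal F$ is also a profile of $\mathcal F$. This is how hardness passes from the smaller set to the larger one.

**Theorem 2 (Lower bound on the pull counts).** *Let $c$ be a profile of $\mathcal F$, let $A$ be a set of $n\ge1$ arms with $c_a>0$, and let $\varphi(x)=\min\{x,x^2\}$. If $\delta\le10^{-3}$ and $\varepsilon\le n\min_{a\in A}c_a/(5000\log K)$, every $(\varepsilon,\delta)$-PAC learner satisfies*
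$$\sup_\mu\ \mathbb E_\mu\sum_{a\in A}\varphi\Big(\frac{\varepsilon^2N_a}{n^2c_a^2}\Big)\gtrsim\frac{\sqrt{nL}}{\log^4K}.$$

The quadratic branch of $\varphi$ is the essential feature. An arm that receives a fraction $x<1$ of $n^2c_a^2/\varepsilon^2$ pulls contributes only $x^2$. A learner that must spread its pulls therefore needs more of them.

**Corollary 1.** *For $c$ and $A$ as above, all $\delta\le0.1$, and $j\in\{1,2\}$,*
$$\mathcal N_\Pi(\mathcal F)^j\ \max_{v\in\Pi}\sum_{a\in A}\Big(\frac{v_a}{n^2c_a^2}\Big)^j\gtrsim\frac{\sqrt{nL}}{\log^4K}.$$

The proof in Appendix A runs the learner twice. The first run is on a Gaussian prior, and it reveals a small set $S$ of arms that carries most of the value. We then hide an instance supported on $S$ inside a second run on $\mu=0$. Reusing an adaptive strategy's own path is an idea from stochastic probing (Gupta et al., 2017).

The difficulty is that $S$ depends on the means of its arms, so the hidden instance does not have a product law. We handle this by correlating the hidden means with the *noise* of the second run. The first-order terms in the divergence then cancel, much as in the comparison of sampling with and without replacement (Diaconis and Freedman, 1980).

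## 4 Algorithms

Up to logarithms, two algorithms suffice to match the worst-case price. The proofs are in Appendix B.

**Component 1: A fixed design.** The first algorithm samples as in Lemma 1(a) and recommends the empirically best policy in $\mathcal F'$. Corollary 1 compares its cost with that of the best adaptive learner for $\mathcal F$.

**Theorem 3 (Arbitrary convex constraints).** *For all nonempty compact convex $\mathcal F'\subseteq\mathcal F$,*
$$\mathcal N^{\rm end}(\mathcal F')\lesssim\big(1+\sqrt{K/L}\big)\log^7K\cdot\mathcal N^{\rm end}(\mathcal F),$$
$$\mathcal N^{\rm any}(\mathcal F')\lesssim\big(\sqrt K+(K/L)^{5/8}\big)\log^7K\cdot\mathcal N^{\rm any}(\mathcal F).$$

**Component 2: Cutting planes.** A learner for $\mathcal F$ can be run on the means $\mu-B^\top y$ by subtracting known numbers from the rewards. Algorithm 1 searches over the multiplier $y$. Fix $\pi^\circ\in\mathcal F'$, and write $V(\pi)=\mu^\top(\pi-\pi^\circ)$ and $s(\pi)=b-B\pi$. Assume for now that $s(\pi^\circ)>0$. The proof removes this assumption at no cost in samples.

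> **Algorithm 1: Constraints by cutting planes**
>
> 1. Let $R=\sqrt K\varepsilon$. Use Lemma 1(a) to get an affine $\hat V$ with $|\hat V-V|\le R$ on $\mathcal F$.
> 2. Set $\mathcal P=\{(\pi,\hat V(\pi)-R):\pi\in\mathcal F\}$. For the current $\mathcal P$ and $y\in\mathbb R^m_{\ge0}$, write $\psi(y)=\max_{(\pi,x)\in\mathcal P}[x+y^\top s(\pi)]$. Set $U=\min\psi+2R$.
> 3. While $\min\psi\le U-4\varepsilon$, and at most $J=\lceil3(m+1)\log(4K)\rceil$ times:
>    - Let $(y,z)$ be the centroid of $\mathcal C=\{(y,z):y\ge0,\ \psi(y)\le z\le U-3\varepsilon\}$.
>    - Use the learner for $\mathcal F$ to find an $\varepsilon$-good $\pi$ for $\mu-B^\top y$.
>    - Estimate $V(\pi)$ within $\varepsilon$ by $\tilde V$, using fresh samples.
>    - Add $(\pi,\tilde V-\varepsilon)$ to $\mathcal P$, and set $U\leftarrow\min\{U,\tilde V+y^\top s(\pi)+2\varepsilon\}$.
> 4. Maximize $x$ over $(\pi,x)\in\operatorname{conv}\mathcal P$ with $s(\pi)\ge0$, and recommend $\pi$.

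**Theorem 4 (Few linear constraints).** *If $\mathcal F'\neq\emptyset$ is cut from $\mathcal F$ by $m\le K$ linear inequalities, then for every $\Pi\supseteq\mathcal F$,*
$$\mathcal N_\Pi(\mathcal F')\lesssim m\log^2K\cdot\mathcal N_\Pi(\mathcal F).$$

The exploration set is the same on both sides. The theorem therefore applies to Scenario 1, but not to Scenario 2, where new constraints also shrink $\Pi$.

## 5 Worst-case analysis

We now give polytopes that attain these bounds. The proofs are in Appendix C.

Arrange $2Md$ arms $(j,i,\pm)$ in a grid with $M$ rows, $d$ columns and two arms per cell. The *row polytope* $\mathcal R$ consists of the policies with $\pi_{ji+}+\pi_{ji-}=y_j/d$ for some distribution $y$ over rows. This is the policy set of Example 1. Any surplus arms get mass zero.

**Observation 1: Each end-of-time quota has a cost.** Take $\mathcal F=\mathcal R$ and add the constraints $y_j\le1/M$.

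**Proposition 1.** $P^{\rm end}(K,m,\delta)\gtrsim\min\{m,1+\sqrt{K/L}\}/\log^3K$.

The quotas are equivalent to the single constraint $\sum_jy_j^2\le1/M$. So one convex quadratic constraint can cost a polynomial factor, while one linear constraint costs $O(\log^2K)$.

**Observation 2: An anytime constraint can remove an informative policy.** This effect persists as $\delta\to0$.

**Proposition 2.** $P^{\rm any}(K,1,\delta)\gtrsim\sqrt K/\log K$.

**Observation 3: The same constraint can also remove the benefit of adapting.** Let $s=\lceil L\rceil$ and $d=Ms$, and add a default arm $0$. Write $\mathrm{all}$, $\mathrm{row}_j$ and $\mathrm{col}_I$ for the uniform distributions on the grid, on row $j$, and on the columns in $I$. With $p=M^{-3/4}/8$ and $q=M^{-1/2}/8$, set
$$\mathcal F'=(1-p)e_0+p\mathcal R,$$
$$\mathcal E=\operatorname{conv}\Big\{\big(\tfrac78-2q\big)e_0+\tfrac18\,\mathrm{all}+q\,\mathrm{row}_j+q\,\mathrm{col}_I:\ j\le M,\ |I|=s\Big\},$$
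and $\mathcal F=\operatorname{conv}(\mathcal F'\cup\mathcal E)$. Then $\mathcal F'=\{\pi\in\mathcal F:\pi_0\ge1-p\}$.

The policies in $\mathcal E$ can focus on a few columns or on one row, yet they are similar enough to be easy to compare. Once they are cut away, the learner must examine most rows in full.

**Proposition 3.** *Let $K$ exceed an absolute constant, let $L\le K^{1/5}$, and let $M$ be the largest power of two with $2M^2s+1\le K$. Then*
$$\mathcal N^{\rm any}(\mathcal F)\lesssim s\log^3K,\qquad\mathcal N^{\rm any}(\mathcal F')\gtrsim sM^{5/4}/\log^3K.$$

Here $M^{5/4}$ is of order $(K/L)^{5/8}$. If $L>K^{1/5}$ or $K$ is bounded, then $(K/L)^{5/8}\lesssim\sqrt K$ and Proposition 2 suffices. The price is nondecreasing in $m$, so Theorem 1 follows.

## 6 Conclusions and future directions

The two ways of enforcing constraints have different worst-case prices. The end-of-time price grows linearly in the number of constraints until it reaches $\sqrt{K/L}$. The anytime price can be paid in full for one constraint, and it falls from $K^{5/8}$ to $\sqrt K$ as the confidence increases.

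Our results concern Gaussian arms with unrestricted means and the leading term in $\varepsilon$. We have not optimized logarithms or running times. It remains open whether one end-of-time linear constraint always costs only a constant factor.

# Appendix

## A Lower bound on sample complexity

Facts (F1)–(F4) are stated in Appendix D.

### A.1 Standard bounds: Proof of Lemma 1

**Part (a).** After $T\ge n_0$ rounds, $N_a\ge Tw_a/2$ for all $a$ with probability $1-\delta/2$. Given such counts, the errors are independent Gaussians with variances at most $2/(Tw_a)$. The largest error over $\mathcal F-\mathcal F$ then has mean at most $2\ell\sqrt{2/T}$, and it is a $\sqrt{2D/T}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives the first claim.

For the second claim, average $w$ with a design that nearly attains $G_\Pi(\mathcal F)$. This loses at most a factor 2 in each of $\ell^2$ and $D$. The last two bounds are Cauchy–Schwarz and the Gaussian maximal inequality.

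**Part (b).** Let $v\in\Pi$ satisfy $\mathbb E_0N_a=v_a\mathbb E_0\tau$, and let $w$ be the average of $v$ and some design. Let $\pi,\pi'$ attain $D=D(\mathcal F,w)>0$, and set $\lambda_a=3\varepsilon(\pi_a-\pi'_a)/(w_aD)$. Since $\lambda^\top(\pi-\pi')=3\varepsilon$, no policy is $\varepsilon$-good for both $\lambda$ and $-\lambda$. For one of the two signs, the recommendation under $\mu=0$ is therefore bad with probability at least $1/2$. By (F1),
$$\frac{9\varepsilon^2\,\mathbb E_0\tau}{D}\ge\frac12\sum_a\lambda_a^2\,\mathbb E_0N_a\ge\mathrm{kl}(\tfrac12,\delta)\gtrsim L.$$

**Part (c).** Run $r+1$ independent copies of a learner. All of them fail with probability at most $\delta^r/2$. Compare their outputs using (a), with error probability $\delta^r/2$. The comparison costs $O(rG_\Pi(\mathcal F)L/\varepsilon^2)$ rounds, which (b) absorbs. The winner is $2\varepsilon$-good. ∎

### A.2 Pull counts: Proof of Theorem 2

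Put
$$\rho=\frac1{50\log K}\le0.02,\qquad t_a=\Big\lfloor\Big(\frac{\rho nc_a}{100\varepsilon}\Big)^2\Big\rfloor\ge1,\qquad\sigma_a=\frac\rho{\sqrt{t_a}}.$$
Then $100\varepsilon\le nc_a\sigma_a\le200\varepsilon$. Define
$$\eta_a=\sigma_a^2N_a,\qquad k=\sup_\mu\mathbb E_\mu\sum_{a\in A}\varphi(\eta_a),\qquad\kappa=k/\rho^4.$$
Since $\varphi(Cx)\le C^2\varphi(x)$ for $C\ge1$, it suffices to prove $\kappa^2\gtrsim nL$. We may assume $k<\infty$.

**Step 1: Arms neglected under $\mu=0$.** Let $A'=\{a\in A:\mathbb E_0\varphi(\eta_a)\le2k/n\}$, so that $|A'|\ge n/2$. From now on, vectors are indexed by $A'$. Let $\mu(\theta)$ have means $\sigma_a\theta_a$ on $A'$ and zero elsewhere.

Fix $\pi^\circ\in\mathcal F$. Let $\mathcal T$ be the image of $\mathcal F$ under $\pi\mapsto(\sigma_a(\pi_a-\pi_a^\circ))_{a\in A'}$, and let $\hat x$ be the image of $\hat\pi$. Put
$$h(\theta)=\max_{x\in\mathcal T}\theta^\top x,\qquad H(\theta)=h(\theta)+h(-\theta),\qquad\ell=\mathbb Eh(g).$$
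The suboptimality of $\hat\pi$ under $\mu(\theta)$ is $h(\theta)-\theta^\top\hat x$. Both this quantity and $h(\theta)$ lie in $[0,H(\theta)]$. By the definition of a profile,
$$\ell\ge\sum_{a\in A'}\sigma_ac_a\ge50\varepsilon.$$

The function $H$ is Lipschitz with constant $\operatorname{diam}\mathcal T$, and $2\ell=\mathbb EH(g)\ge\mathbb E|g_1|\operatorname{diam}\mathcal T$. The Gaussian Poincaré inequality gives
$$\mathbb EH(g)^2\le4\ell^2+(\operatorname{diam}\mathcal T)^2\le11\ell^2.\tag{1}$$

**Step 2: The first run yields a probing rule.** Run the learner on $\mu(\theta)$, with $\theta$ standard Gaussian. The PAC property, (1) and Cauchy–Schwarz give
$$\mathbb E\,\theta^\top\hat x\ge\ell-\varepsilon-\sqrt{11\delta}\,\ell.$$

Draw the first $t_a$ rewards of each $a\in A'$ in advance. Then $\theta=\bar\theta+(1+\rho^2)^{-1/2}g$, where the posterior mean $\bar\theta$ has law $N(0,\frac{\rho^2}{1+\rho^2}I)$, and $g$ is standard Gaussian and independent of those rewards.

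The run can be simulated by looking at $g_a$ only when arm $a$ is pulled for the $(t_a+1)$-th time. All other randomness forms a seed $\omega$ independent of $g$. This is a probing rule in the sense of (F2), and it reveals the set $S=\{a\in A':N_a>t_a\}$.

The output $\hat x$ is determined by $(\omega,S,g_S)$. By (F2),
$$\mathbb E\,\theta^\top\hat x=\mathbb E\,\bar\theta^\top\hat x+(1+\rho^2)^{-1/2}\,\mathbb E\,g_S^\top\hat x\le\rho\ell+\mathbb Eh(g_S).$$
We obtain
$$\mathbb Eh(g_S)\ge0.85\,\ell,\qquad\mathbb EH(g_S)^2\le11\ell^2,\qquad\mathbb E|S|\le\kappa.\tag{2}$$
The second bound is (1) with Jensen's inequality. The third holds because $\varphi(\eta_a)\ge\rho^4$ on $S$. The first two imply $\mathbb P(S\ne\emptyset)\ge0.06$, so $\kappa\ge0.06$.

From this step we keep only the probing rule $(\omega,g)\mapsto S$.

**Step 3: The second run.** Run an independent copy of the learner on $\mu=0$. Let $X_{a,1},X_{a,2},\dots$ be the rewards of arm $a$, drawn in advance. From now on, $\hat x$, $N_a$ and $\eta_a$ refer to this run. With an independent standard Gaussian vector $\xi$, set
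$$\zeta_a=t_a^{-1/2}\sum_{i\le t_a}X_{a,i},\qquad g=\rho\zeta+\sqrt{1-\rho^2}\,\xi.$$
Apply the probing rule to this $g$ with a fresh seed $\omega$, and call the joint law $\mathbb P$. Since $g$ is standard Gaussian, (2) still holds.

The variable $\xi_a$ is independent of $(\hat x,\mathbf 1\{a\in S\})$, so $\mathbb E\,\xi_S^\top\hat x=0$. With $\xi$ added to its seed, the rule is also a probing rule for $\zeta$, so $\mathbb Eh(\zeta_S)\le\ell$. Hence $\mathbb E\,g_S^\top\hat x\le\rho\ell$.

The expected suboptimality of $\hat\pi$ under $\mu(g_S)$ is therefore at least $0.83\,\ell$. By (2) and Cauchy–Schwarz, it exceeds $\varepsilon$ with probability at least $0.81^2/11>0.059$.

Now interrupt the run as soon as $\sum_{a\in A}\varphi(\eta_a)>1000k$, which happens with probability at most $0.001$. Counts below refer to the interrupted run. Let $E$ be the event that there is no interruption and $\hat\pi$ is not $\varepsilon$-good for $\mu(g_S)$. Then $\mathbb P(E)\ge0.05$.

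Let $\mathbb Q$ draw $(\omega,S,g_S)$ with the same marginal law, and then run the interrupted learner on the true bandit $\mu(g_S)$. The PAC property gives $\mathbb Q(E)\le\delta$. View $\mathbb P$ and $\mathbb Q$ as laws of $(\omega,S,g_S)$ and the learner's history. By (F1),
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathrm{kl}(0.05,\delta)\ge0.05\log\frac{0.05}{e\delta}\gtrsim L.\tag{3}$$

**Step 4: The divergence is of second order.** Condition on $(\omega,S,g_S)$. By (F2), the reward sequences under $\mathbb P$ are independent across arms. Outside $S$ they are i.i.d. $N(0,1)$, exactly as under $\mathbb Q$.

Fix $a\in S$, drop the index $a$, and let $Y_i=X_1+\dots+X_i$. For $i<t$, the variable $g-\sigma Y_i$ is independent of $X_1,\dots,X_i$. It has variance $1-i\sigma^2$, and its covariance with $X_{i+1}$ is $\sigma$. So, given $g$ and $X_1,\dots,X_i$,
$$X_{i+1}\sim N\Big(\frac{\sigma(g-\sigma Y_i)}{1-i\sigma^2},\ 1-\frac{\sigma^2}{1-i\sigma^2}\Big).$$
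Under $\mathbb Q$ the law is $N(\sigma g,1)$. The two means differ by $(i\sigma^3g-\sigma^2Y_i)/(1-i\sigma^2)$. Since $t\sigma^2=\rho^2$, the one-step divergence is
$$O\big(\sigma^4(Y_i^2+1)+i^2\sigma^6g^2\big).$$
For $i\ge t$, the law under $\mathbb P$ is $N(0,1)$ and the divergence is $\sigma^2g^2/2$.

Sum over $i<N$, using $\min\{\eta,\rho^2\}^3\le\varphi(\eta)$ and $(\eta-\rho^2)_+\le\varphi(\eta)/\rho^2$. The chain rule gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\lesssim\sum_{a\in A'}\mathbb E[Z_aU_a],\tag{4}$$
where
$$Z_a=(1+g_a^2)\mathbf 1\{a\in S\},\qquad U_a=\sigma_a^4\sum_{0\le i<N_a\wedge t_a}(Y_{a,i}^2+1)+\frac{\varphi(\eta_a)}{\rho^2}.$$

**Step 5: Moments.** We no longer condition on $(\omega,S,g_S)$. Fix $a\in A'$. The count $N'=N_a\wedge t_a$ is a bounded stopping time for the rewards of arm $a$, once the other arms' rewards and the randomness of the learner and of the arm draws are included in the filtration.

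Both $Y_i^4-6iY_i^2+3i^2$ and $Y_i^4-\sum_{j<i}(6Y_j^2+3)$ are martingales. The first, with Cauchy–Schwarz, gives $\mathbb EY_{N'}^4\le36\,\mathbb EN'^2$. The second then gives
$$\mathbb E\sum_{i<N'}(Y_i^2+1)\le12\,\mathbb EN'^2.$$
Since $\sigma_a^4N'^2\le\varphi(\eta_a)$ and $a\in A'$, we get $\|U_a\|_1\lesssim\kappa/n$.

The first term of $U_a$ has $L^2$ norm at most $3\rho^4$. The interruption ensures $\varphi(\eta_a)\le1000k+2\rho^2$. As $\kappa\ge0.06$, it follows that $\|U_a\|_2\lesssim\kappa$.

By (F2), $\|Z_a\|_1=2\mathbb P(a\in S)$. Also $\|Z_a\|_2\le\sqrt6$.

If $\|f\|_1\le x$ and $\|f\|_2\le Cnx$ with $C\ge1$, Hölder's inequality gives $\|f\|_{1+\rho}\le(Cn)^{2\rho}x\lesssim x$. Therefore
$$\|U_a\|_{1+\rho}\lesssim\kappa/n,\qquad\|Z_a\|_{1+\rho}\lesssim\mathbb P(a\in S)+1/n.$$

**Step 6: Decoupling the two runs.** The variable $Z_a$ is a function of $(\omega,g)$, and $U_a$ is a function of the second run alone. Hence
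$$\mathbb E[Z_aU_a]=\mathbb E\big[\mathbb E[Z_a\mid g]\;\mathbb E[U_a\mid\zeta]\big]\le\|Z_a\|_{1+\rho}\|U_a\|_{1+\rho},$$
by (F3) for the $\rho$-correlated pair $(g,\zeta)$. Combining this with (2), (3) and (4),
$$L\lesssim\frac\kappa n\big(\mathbb E|S|+1\big)\lesssim\frac{\kappa^2}n.\qquad∎$$

### A.3 From counts to rounds: Proof of Corollary 1

Write $\mathcal N=\mathcal N_\Pi(\mathcal F)$. By Lemma 1(c), for small $\varepsilon$ there is a learner with error $\delta^4$ and $\sup_\mu\mathbb E\tau\le T$, for an integer $T\lesssim\mathcal N/\varepsilon^2$. Restart it whenever it has run for $2T$ rounds without stopping. Each attempt finishes with probability at least $1/2$. The new learner has error at most $2\delta^4\le\min\{\delta,10^{-3}\}$, and $\mathbb E\tau^2\lesssim T^2$. Apply Theorem 2 to it, writing $\alpha_a=(nc_a)^{-2}$.

For $j=1$, use $\varphi(x)\le x$ and
$$\mathbb E\sum_{A}\alpha_aN_a\le\mathbb E\tau\cdot\max_{v\in\Pi}\sum_A\alpha_av_a.$$

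For $j=2$, use $\varphi(x)\le x^2$. The count vector is $\sum_{t\le\tau}w_t$ plus a martingale, so
$$\mathbb E\sum_A\alpha_a^2N_a^2\le2\,\mathbb E\tau^2\cdot\max_{v\in\Pi}\sum_A\alpha_a^2v_a^2+2\,\mathbb E\tau\cdot\max_A\alpha_a^2.$$
After multiplication by $\varepsilon^4$, the last term vanishes as $\varepsilon\to0$. ∎

## B Upper bounds on sample complexity

### B.1 The fixed design: Proof of Theorem 3

We may assume that $\mathcal F'$ has at least two points. We use the following fact twice. If $x_1\ge\dots\ge x_K\ge0$, then
$$nx_n\gtrsim\frac{\sum_ax_a}{\log K}\quad\text{for some }n.\tag{5}$$
It holds because $\sum_{n\le K}1/n\lesssim\log K$.

**Step 1: A design and a profile for $\mathcal F'$.** Let $\Pi'$ be the exploration set of $\mathcal F'$ in the scenario considered, and fix a design $w^\circ\in\Pi'$. Let $w$ minimize $\ell(\mathcal F',\cdot)$ over $\frac12(w^\circ+\Pi')$, and write $\ell=\ell(\mathcal F',w)$.

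Let $\pi(g)$ be the almost surely unique maximizer in the definition of $\ell$, and let $c$ be its profile. Then $\ell=\sum_ac_a/\sqrt{w_a}$. We have $c_a\ge0$, because $\pi_a(g)$ is nondecreasing in $g_a$. Arms unused by $\mathcal F'$ have $c_a=0$, and terms with $c_a=0$ are omitted from sums involving $c$.

Differentiating under the expectation gives $\partial\ell/\partial w_a=-c_a/(2w_a^{3/2})$. Optimality in the direction of $\frac12(w^\circ+v)$ then yields
$$\sum_a\frac{c_av_a}{w_a^{3/2}}\le2\sum_a\frac{c_a}{\sqrt{w_a}}\qquad\text{for all }v\in\Pi'.\tag{6}$$
By Lemma 1(a), it remains to bound $\ell^2$ and $G_{\Pi'}(\mathcal F')L$.

**Step 2: A consequence of Corollary 1 with $j=1$.** Suppose a design $u\in\Pi$ satisfies (6), with $(u,\Pi)$ in place of $(w,\Pi')$. Put $\ell_u=\sum_ac_a/\sqrt{u_a}$. We claim that
$$\ell_u^2\lesssim\sqrt{K/L}\,\log^7K\cdot\mathcal N_\Pi(\mathcal F).\tag{7}$$
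By (5), there is a set $A$ of $n$ arms with $c_a/\sqrt{u_a}\ge x$, where $nx\gtrsim\ell_u/\log K$. For $v\in\Pi$,
$$\sum_A\frac{v_a}{n^2c_a^2}\le\frac1{n^2x^3}\sum_A\frac{c_av_a}{u_a^{3/2}}\le\frac{2\ell_u}{n^2x^3}\lesssim\frac{n\log^3K}{\ell_u^2}.$$
Corollary 1 now gives (7).

In Scenario 1, take $u=w$. Since $G_\Pi(\mathcal F')\le G_\Pi(\mathcal F)$, (7) and Lemma 1(b) prove the first claim.

**Step 3: A reference design in Scenario 2.** Write $G=G_{\mathcal F}(\mathcal F)$ and $\mathcal N=\mathcal N^{\rm any}(\mathcal F)$. Take a design $u^\circ\in\mathcal F$ with $D(\mathcal F,u^\circ)\le2G$. Let $u$ minimize $\sum_ac_a/\sqrt{u_a}$ over $\frac12(u^\circ+\mathcal F)$. Then $D(\mathcal F,u)\le4G$, and (7) holds by the same optimality argument.

For $z\in\mathcal F$, let $A_z=\{a:u_a>2z_a\}$. Then
$$\sum_{a\in A_z}u_a\le16G,\qquad\sum_{a\in A_z}\frac{v_a^2}{u_a}\le40G\quad\text{for all }v\in\mathcal F.\tag{8}$$
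The first bound holds because $(u_a-z_a)^2/u_a\ge u_a/4$ on $A_z$. The second follows from $v_a^2\le2u_a^2+2(v_a-u_a)^2$. This is where we use that exploration policies are also candidate answers.

**Step 4: The confidence term.** Apply the minimax theorem on the compact convex set $\frac12(w^\circ+\mathcal F')$. It gives a distribution of pairs $\pi,\pi'\in\mathcal F'$ such that every $z$ in this set satisfies
$$G_{\mathcal F'}(\mathcal F')\le\mathbb E\sum_a\frac{(\pi_a-\pi'_a)^2}{z_a}.$$
Choose $z=\frac12w^\circ+\frac14\mathbb E[\pi+\pi']$. Arms outside $A_z$ contribute at most $2D(\mathcal F,u)\le8G$. For the other arms, $|\pi_a-\pi'_a|\le2\sqrt{Gu_a}$ and $\mathbb E|\pi_a-\pi'_a|\le4z_a$. By (8), they contribute at most
$$8\sqrt G\sum_{A_z}\sqrt{u_a}\le32\sqrt K\,G.$$
Lemma 1(b) then gives $G_{\mathcal F'}(\mathcal F')L\lesssim\sqrt K\,\mathcal N$.

**Step 5: The width term.** If the arms outside $A_w$ carry at least half of the sum $\ell=\sum_ac_a/\sqrt{w_a}$, then $\ell\le2\sqrt2\,\ell_u$ and (7) suffices.

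Otherwise, let $\beta=\mathbb E\|g\|_\infty\lesssim\sqrt{\log K}$ and $v=\mathbb E[\|g\|_\infty\pi(g)]/\beta\in\mathcal F'$. Policies are nonnegative, so $c_a\le\beta v_a$. Hölder's inequality and (6) give
$$\frac\ell2\le\sum_{A_w}\frac{c_a}{\sqrt{w_a}}\le\Big(\sum_a\frac{c_a^2}{w_a^{3/2}}\Big)^{1/3}\Big(\sum_{A_w}\sqrt{c_a}\Big)^{2/3}\le(2\beta\ell)^{1/3}\Big(\sum_{A_w}\sqrt{c_a}\Big)^{2/3}.$$
Thus $\ell^2\le16\beta(\sum_{A_w}\sqrt{c_a})^2$.

Apply (5) to the numbers $\sqrt{c_a}$ with $a\in A_w$. Of the selected arms, keep the half with the smallest $u_a$, rounding up. By (8), this gives a set $A\subseteq A_w$ of $n$ arms and a number $x>0$ with
$$c_a\ge x\ \text{ and }\ u_a\le\frac{32G}n\ \text{ on }A,\qquad n^2x\gtrsim\frac{\ell^2}{\log^{5/2}K}.$$
By (8) again, $\sum_Av_a^2\lesssim G^2/n$ for every $v\in\mathcal F$. Corollary 1 with $j=2$ yields
$$\mathcal NG\gtrsim\frac{n^{11/4}x^2L^{1/4}}{\log^2K}\gtrsim\frac{\ell^4L^{1/4}}{K^{5/4}\log^7K}.$$
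Since $G\lesssim\mathcal N/L$, we conclude that $\ell^2\lesssim(K/L)^{5/8}\log^{7/2}K\cdot\mathcal N$. ∎

### B.2 Cutting planes: Proof of Theorem 4

**Step 1: Samples.** Write $G=G_\Pi(\mathcal F)$, and sample from a design with $D\le2G$. Give the pilot error probability $\delta/2$. As $\ell^2\le KD$ and $R^2=K\varepsilon^2$, it costs $O(GL/\varepsilon^2)$ rounds.

Give each of the at most $2J$ later calls and estimates error probability $\delta/(4J)$. By Lemma 1, each costs $O(\log J\cdot\mathcal N_\Pi(\mathcal F)/\varepsilon^2)$ expected rounds. Since $J\log J\lesssim m\log^2K$, the total is as claimed. Assume from now on that all calls and estimates succeed.

**Step 2: Strict feasibility.** After the pilot, replace $b$ by $b+\gamma\mathbf 1$ with $\gamma>0$. This makes $s(\pi^\circ)>0$ and does not decrease the optimum.

The affine functions within $R$ of $\hat V$ on $\mathcal F$ are uniformly Lipschitz there. The relaxed set converges to $\mathcal F'$ in Hausdorff distance as $\gamma\to0$. The learner can therefore choose $\gamma$ so that moving its final output to the nearest point of $\mathcal F'$ loses at most $\varepsilon$. Let $V^*$ be the maximum of $V$ on the relaxed set.

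**Step 3: Invariants.** Let $\Psi(y)=\max_{\pi\in\mathcal F}[V(\pi)+y^\top s(\pi)]$, so that $\Psi(y)\ge V^*$ for $y\ge0$. Let $\psi_0$ and $U_0$ be the initial values of $\psi$ and $U$. Every $(\pi,x)\in\operatorname{conv}\mathcal P$ has $x\le V(\pi)$, and
$$\psi_0\le\psi\le\Psi\le\psi_0+2R.$$
Each query satisfies $\Psi(y)\le\tilde V+y^\top s(\pi)+2\varepsilon$, so $U\ge V^*$ throughout.

By Lagrangian duality, the maximum in line 4 equals $\min\psi$. So if the loop condition fails, the output has value at least $V^*-4\varepsilon$.

**Step 4: Termination.** Since $s(\pi^\circ)>0$, the set $\mathcal C_0=\{(y,z):y\ge0,\ \psi_0(y)\le z\le U_0\}$ is a compact convex body. It contains $\mathcal C$.

After a query at $(y,z)$, every point $(y',z')$ of the new $\mathcal C$ satisfies
$$\tilde V-\varepsilon+y'^\top s(\pi)\ \le\ z'\ \le\ \tilde V-\varepsilon+y^\top s(\pi).$$
The centroid $(y,z)$ cannot satisfy both inequalities strictly. By (F4), the volume of $\mathcal C$ is multiplied by at most $1-1/e$.

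Suppose the loop condition holds. Let $y^*$ minimize $\psi$, and let $z^*=\psi(y^*)$, so that $U_0-2R\le z^*\le U-4\varepsilon$. The body $\mathcal C_0+(0,2R)$ lies in the epigraph of $\psi$, at heights at most $z^*+4R$. Shrinking it towards $(y^*,z^*)$ by the factor $\varepsilon/(4R)$ puts it inside $\mathcal C$. Hence
$$\operatorname{vol}\mathcal C\ge(4\sqrt K)^{-(m+1)}\operatorname{vol}\mathcal C_0.$$
This is impossible after $J$ iterations. So the loop condition fails by then, and the final recommendation is feasible and $5\varepsilon$-good. ∎

## C Worst-case instances

### C.1 Learning the row polytope

**Lemma 2.** *Let $s=\lceil L\rceil$, $d=2^rs$ and $2Md\le K$. For small $\varepsilon$, an $\varepsilon$-good vertex of $\mathcal R$ can be found with probability $1-\delta/2$ from $O((Ms\log^3K+d)/\varepsilon^2)$ samples. The samples are requested in stages. Each stage asks for equally many from every arm in a set of at least $s$ columns, or from every arm in one row.*

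*Proof.* The optimal value is $\max_jV_j$, where $V_j=\frac1d\sum_i\max_\pm\mu_{ji\pm}$. We estimate each $V_j$ by multilevel Monte Carlo (Giles, 2008).

Let $n$ be a multiple of $2^r$. At level $l=0,\dots,r$, split the columns into $2^ls$ equal groups and choose one column uniformly from each group. Sample every arm in the chosen columns $n_l=n/2^l$ times. In a sampled cell, let $W$ be the larger of the two empirical means. For $l<r$, let $W'$ be the same statistic computed from the first half of the samples.

Define $\hat V_j$ as the row average of $W$ at level $r$, plus the sum over $l<r$ of the row averages of $W-W'$. The expectations telescope, so the bias is $O(n^{-1/2})$.

For $l<r$, the difference $W-W'$ has sub-Gaussian norm $O(n_l^{-1/2})$ whichever column is chosen, because the true maximum cancels. At level $r$ all columns are used, and $W-\max_\pm\mu_{ji\pm}$ obeys the same bound. The terms are independent across groups and levels. So $\hat V_j$ has variance proxy $O((r+1)/(sn))$.

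With probability $1-\delta/4$, all rows therefore have error $O(\log K/\sqrt n)$. Taking $n=O(\log^2K/\varepsilon^2)$ makes this at most $\varepsilon/4$.

Finally, sample the row with the largest $\hat V_j$ uniformly, and take the empirically better arm in each cell. For one row, $\ell^2\lesssim d$ and $D=4$. By the argument for Lemma 1(a), $O((d+L)/\varepsilon^2)$ samples give accuracy $\varepsilon/2$ with probability $1-\delta/4$. ∎

### C.2 Quotas: Proof of Proposition 1

Let $M=\min\{m,\lfloor\sqrt{K/(2s)}\rfloor\}$. If $M<2$, the claim follows from $P^{\rm end}\ge1$. Otherwise, take the largest $d=2^rs$ with $2Md\le K$. Then $d\ge Ms/2$, and Lemma 2 gives $\mathcal N^{\rm end}(\mathcal R)\lesssim d\log^3K$.

Under the quotas, every cell has mass $1/(Md)$. Let $\mu_{ji\pm}=\pm10\varepsilon\theta_{ji}$, with independent uniform signs $\theta_{ji}$. An $\varepsilon$-good policy puts mass at most $1/20$ on the worse arms. For a PAC learner, the expected mass on them is thus at most $0.15$.

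Now flip one sign at a time, as in Assouad's method. The divergence is $200\varepsilon^2$ times the expected number of pulls in that cell. By Pinsker's and Jensen's inequalities, the same expected mass is at least
$$\tfrac12\Big(1-\sqrt{100\varepsilon^2\,\mathbb E\tau/(Md)}\Big).$$
Hence $\mathbb E\tau\gtrsim Md/\varepsilon^2$, and the ratio is $\gtrsim M/\log^3K$. ∎

### C.3 Losing one policy: Proof of Proposition 2

Label the arms $0,\dots,K-1$ and let $p=1/(2\sqrt K)$. Let $u$ put mass $1/2$ on arm $0$ and spread the rest uniformly. Set
$$\mathcal F'=\{\pi\in\Delta_{K-1}:\pi_0=1-p\},\qquad\mathcal F=\operatorname{conv}(\mathcal F'\cup\{u\}).$$
The constraint $\pi_0\ge1-p$ cuts $\mathcal F'$ from $\mathcal F$.

The set $\mathcal F$ has $K$ vertices and $D(\mathcal F,u)\lesssim1$, so $\mathcal N^{\rm any}(\mathcal F)\lesssim L\log K$. Every design in $\mathcal F'$ gives some arm mass at most $p/(K-1)$. Hence $G_{\mathcal F'}(\mathcal F')\ge p(K-1)$, and Lemma 1(b) gives $\mathcal N^{\rm any}(\mathcal F')\gtrsim\sqrt K\,L$. ∎

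### C.4 The exponent 5/8: Proof of Proposition 3

**Step 1: $\mathcal F$ is easy.** If $|I|\ge s$, then $\mathrm{col}_I$ is an average of distributions $\mathrm{col}_{I'}$ with $|I'|=s$. So, for each stage of Lemma 2, some policy in $\mathcal E$ spreads mass $q$ evenly over the requested arms. As $\varepsilon\to0$, a request for $T$ samples is met in $O(T/q)$ expected rounds.

Run Lemma 2 at accuracy $\varepsilon/p$. This finds an $\varepsilon$-good vertex $\pi^1$ of $\mathcal F'$, and the expected number of rounds is
$$O\Big(\frac{p^2Ms\log^3K}{q\varepsilon^2}\Big)=O\Big(\frac{s\log^3K}{\varepsilon^2}\Big).$$

It remains to optimize over $\operatorname{conv}(\mathcal E\cup\{\pi^1\})$, which has at most $Md^s+1$ vertices. Use the design
$$u=(\tfrac78-2q)e_0+(\tfrac18+2q)\,\mathrm{all}\in\mathcal E.$$
Every vertex satisfies $\sum_a\pi_a^2/u_a\lesssim1+q^2M+q^2d/s+p^2M\lesssim1$. By Lemma 1(a), $O(s\log K/\varepsilon^2)$ further rounds suffice. The result is $2\varepsilon$-good in $\mathcal F$ with probability $1-\delta$.

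**Step 2: Two similar priors.** For the lower bound on $\mathcal F'$ we use moment matching (Lepski et al., 1999; Cai and Low, 2011). Let $r=\lceil\log K\rceil$. Consider $Z=\mathrm{Bin}(2r,\frac12)-r$, conditioned on being even or on being odd.

For any function $f$, the two expectations of $f(Z)$ differ by $\pm2^{1-2r}$ times the $2r$-th finite difference of $f$ at $-r$. So the moments of order below $2r$ agree. The second difference of $|x|$ equals 2 at one integer and vanishes at the others. Hence the two means of $|Z|$ differ by
$$\gamma=2^{2-2r}\binom{2r-2}{r-1}\ge\frac1{2\sqrt r}.$$
Call the laws $\nu_0$ and $\nu_1$, where $\nu_1$ has the larger mean of $|Z|$.

Put $\sigma=5\varepsilon/(p\gamma)$, $\mu_0=0$ and $\mu_{ji\pm}=\pm\sigma Z_{ji}$, with independent $Z_{ji}$. Under $\mathbb P_j$, row $j$ uses $\nu_1$ and the other rows use $\nu_0$. Under $\mathbb P_\emptyset$, all rows use $\nu_0$.

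We have $d\ge M\gtrsim K^{2/5}$ and $|Z|\le r$. By Hoeffding's inequality, with $\mathbb P_j$-probability at least $0.99$, the value $V_j$ exceeds every other row value by $\sigma\gamma/2$. An $\varepsilon$-good policy of $\mathcal F'$ then puts at least $0.6$ of its grid mass on row $j$. If $\hat\jmath$ is the heaviest row of the recommendation, it follows that $\mathbb P_j(\hat\jmath=j)\ge0.89$.

**Step 3: Most rows must be opened.** Let $t=\lfloor1/(8\sigma^2r^2)\rfloor$. Call a row *opened* if one of its arms is pulled more than $t$ times.

For the first $t$ rewards of both arms of a cell, a sufficient statistic has law $N(x,1)$, where $x=\sigma Z\sqrt{2t}$ and $|x|\le1/2$. Expand its likelihood ratio against $N(0,1)$ in Hermite polynomials. The squared $L^2$ distance between the ratios under the two priors is
$$\sum_{i\ge2r}\frac{(\mathbb E_{\nu_1}x^i-\mathbb E_{\nu_0}x^i)^2}{i!}\le6\cdot16^{-r}.$$
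Over a whole row, the total variation distance is thus at most $2d\,4^{-r}$, which is below $0.01$ for large $K$.

We can therefore couple the runs under $\mathbb P_j$ and $\mathbb P_\emptyset$ so that, with probability $0.99$, they agree until row $j$ is opened. This gives
$$0.89\le0.01+\mathbb P_\emptyset(\hat\jmath=j)+\mathbb P_\emptyset(\text{row }j\text{ is opened}).$$
Summing over $j$, the expected number of opened rows under $\mathbb P_\emptyset$ is at least $0.88M-1\ge0.8M$.

**Step 4: Opening a row is expensive.** Let $\Lambda_j$ be the total mass that the exploration policies put on row $j$, so that $\sum_j\Lambda_j=p\tau$. In $\mathcal F'$, an arm gets at most a fraction $1/d$ of its row's mass. So for every arm $a$ in row $j$, the process $\exp(N_a-(e-1)\Lambda_j/d)$ is a supermartingale. Hence
$$\mathbb P_\emptyset(N_a>t,\ \Lambda_j\le dt/2)\le e^{-t/8},$$
which tends to zero with $\varepsilon$. It follows that $p\,\mathbb E_\emptyset\tau\ge(0.8M-o(1))\,dt/2$. Since $\varepsilon^2t\gtrsim p^2/r^3$,
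$$\mathcal N^{\rm any}(\mathcal F')\gtrsim\frac{pMd}{\log^3K}\gtrsim\frac{sM^{5/4}}{\log^3K}.\qquad∎$$

## D Useful definitions and results

**(F1) Change of measure.** Consider two laws $\mathbb P,\mathbb Q$ of a sequential experiment that stops almost surely. The divergence $\mathrm{KL}(\mathbb P\|\mathbb Q)$ is the $\mathbb P$-expectation of the sum of the one-step conditional divergences. For every event $E$ it is at least $\mathrm{kl}(\mathbb P(E),\mathbb Q(E))$, where $\mathrm{kl}$ is the Bernoulli divergence.

**(F2) Probing rules.** A *probing rule* reveals coordinates of $g$ one at a time. Each choice, including the choice to stop, depends only on an independent seed $\omega$ and the values already revealed. Let $S$ be the revealed set, and let $g_S$ equal $g$ on $S$ and zero elsewhere.

The event $\{a\in S\}$ is determined by $\omega$ and $(g_b)_{b\ne a}$. For a fixed set $S_0$, the event $\{S=S_0\}$ is determined by $\omega$ and $g_{S_0}$.

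Suppose the pairs $(g_a,X_a)$ are independent of each other and of $\omega$. By the second property, they remain independent given $(\omega,S,g_S)$. Pairs outside $S$ keep their law, and for $a\in S$ the variable $X_a$ has its conditional law given $g_a$. In particular, $g_S=\mathbb E[g\mid\omega,S,g_S]$.

**(F3) Two-function Gaussian hypercontractivity** (O'Donnell, 2014, Chapter 11). Let $\zeta,\xi$ be independent standard Gaussian vectors, let $0\le\rho\le1$, and let $g=\rho\zeta+\sqrt{1-\rho^2}\,\xi$. For nonnegative $f_1,f_2$,
$$\mathbb E[f_1(g)f_2(\zeta)]\le\|f_1\|_{1+\rho}\|f_2\|_{1+\rho}.$$

**(F4) Grünbaum's inequality** (Grünbaum, 1960). A closed half-space that contains the centroid of a convex body contains at least a fraction $1/e$ of its volume.
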